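\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Magnitude and Propensity of Risk Vectors:\\ Uniqueness under Monotone Mean Excess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The magnitude-propensity pair $(m_X,p_X)$ of Faugeras and Pag\`es describes the best quadratic approximation of a loss $X$ by a two-point law with one atom at zero. They proved that the pair is unique for a scalar loss of finite variance whose density $f$ makes $x^3f(x)$ strictly log-concave, under further conditions at the origin. We prove uniqueness in every dimension, for loss vectors $X=RY$. Here $Y$ is a square integrable non-negative vector whose portfolios have a mean excess function that increases with the exposures, strictly so under scaling. The independent common shock $R$ is constant, or has a density $f$ such that $r^3f(r)$ is bounded, unimodal and vanishes at infinity. For these vectors the stationarity equation has a single solution, and Lloyd's algorithm converges to it. The class contains the non-negative factor models with independent factors of increasing failure rate, and the multivariate Pareto laws of index above two. Counterexamples show that the exponent $3$ cannot be raised, that the angle between two factor loadings cannot exceed a right angle, and that a log-concave density on the quadrant does not by itself ensure uniqueness.
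\end{abstract}

\section{Introduction and outline}

A loss can be summarized by saying how large it is when it matters and how often it matters. Faugeras and Pag\`es \cite{FP} obtain these two numbers, the magnitude $m_X$ and the propensity $p_X$, by projecting the law of $X$ on the laws $(1-p)\delta_0+p\delta_m$ in the Wasserstein distance $W_2$. Such a summary is well defined only if the projection is unique. Their main results (Theorems 3.5 and 3.6 of the arXiv version) concern a scalar loss $X\ge0$ of finite variance. An optimal pair exists, and its magnitude solves $m=\E[X\mid X>m/2]$. The pair is unique if $X$ has a density $f$ such that $x^3f(x)$ is strictly log-concave, $xf(x)\to0$ as $x\to0$, and $0$ belongs to the support.

An insurer with several lines of business faces a vector of losses, an extension that \cite{FP} lists among its perspectives. The magnitude is then a scenario, with one amount for each line, and the propensity is the probability given to that scenario. The scalar proofs count the zeros of a function of a single threshold. For a vector the threshold becomes a hyperplane of unknown direction, and these proofs no longer apply.

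Our main result, Theorem \ref{thm:main}, gives uniqueness in every dimension. It applies to $X=RY$ under three assumptions: the values of $Y$ make no obtuse angle with each other; enlarging a portfolio of the risks $Y$ does not lower its mean excess loss, and scaling it up raises that loss; and the independent factor $R$ is constant, or $r^3f(r)$ is bounded, unimodal and vanishes at infinity. No symmetry is assumed, and $X$ need not have a density. The special case $d=1$, $Y=1$ contains the uniqueness theorem of \cite{FP}, with unimodality in place of strict log-concavity and with no condition at the origin.

The proof starts from an inversion in a sphere. In the variable $y=2m/|m|^2$ the stationarity equation becomes an eigenvalue problem for an order-preserving map, to which a comparison argument of Perron--Frobenius type can be applied.

Section \ref{sec:setting} sets up the problem, reviews earlier work and states the assumptions. Section \ref{sec:theory} proves existence and uniqueness, verifies the assumptions for standard models, and shows by counterexamples where uniqueness stops. Section \ref{sec:illus} gives illustrations, and Section \ref{sec:conclusion} concludes.

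\section{The magnitude-propensity approach for risk vectors}\label{sec:setting}

\subsection{From mass transportation to a gain function}

Throughout, $X$ is an integrable random vector in the Euclidean space $\R^d$, with $P(X\ne0)>0$. For $m\in\R^d$ put
\[
A(m)=\{2\ip mX>|m|^2\},\qquad G(m)=\E\big(2\ip mX-|m|^2\big)_+ .
\]
Thus $A(m)$ is the event that $X$ is closer to $m$ than to $0$. If $\E|X|^2<\infty$, sending $X$ to the nearer of these two points gives
\[
\min_{0\le p\le1}W_2^2\big(P^X,(1-p)\delta_0+p\delta_m\big)
=\E\big[|X|^2\wedge|X-m|^2\big]=\E|X|^2-G(m).
\]
The minimum is attained at $p=P(A(m))$, and only there if $X$ is almost surely not equidistant from $0$ and $m$. The gain $G$ is finite under a first moment alone, so we use it as the criterion.

\begin{definition}
An \emph{optimal magnitude} is a maximizer $m$ of $G$. Its \emph{propensity} is $p=P(A(m))$, and $(m,p)$ is an \emph{optimal pair}. A point $m$ is \emph{stationary} if $P(A(m))>0$ and
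\begin{equation}\label{eq:stat}
m=\E[X\mid A(m)].
\end{equation}
\end{definition}

We allow $p=1$, which occurs for losses concentrated far from the origin. The following inequality will be used repeatedly. If $P(A)>0$ and $m_A=\E[X\mid A]$, then for every $m$,
\begin{equation}\label{eq:basic}
G(m)\ge\E\big[(2\ip mX-|m|^2)\ind_A\big]=P(A)\big(|m_A|^2-|m-m_A|^2\big).
\end{equation}
Equality holds when $A(m)\subset A\subset\{2\ip mX\ge|m|^2\}$. In particular $G(m)=P(A(m))|m|^2$ at a stationary point.

\subsection{A review of uniqueness results}

For scalar quantizers with free centers, the classical sufficient condition for uniqueness is a log-concave density \cite{Trushkin,Kieffer}. The condition of \cite{FP} weakens it for two centers, one of which is fixed at zero.

For $d=1$ one has $G(2a)=4a\,\E(X-a)_+$ when $a>0$. Up to the factor $4$, this is the revenue of a monopolist facing a linear random demand. In that setting Leonardos and Melolidakis \cite[Theorem 2.3 and Remark 2.4]{LM} prove uniqueness for continuous laws of finite variance such that $\E[X-t\mid X>t]/t$ is strictly decreasing. They also express this monotonicity as a comparison between $X$ and its multiples in the mean residual life order. Assumption (M) below is a multivariate form of their condition, and their uniqueness statement is the case $d=1$, $R=1$ of Theorem \ref{thm:main}.

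Bonollo et al.\ \cite{BGMO} extend the magnitude-propensity approach to three points, still for a scalar loss. In several dimensions, the optimal quantizer with two free centers of an elliptical law reduces to a scalar one \cite{Flury}. Nistor and Popescu \cite{NP} treat two free centers for finitely supported vectors. They give convexity criteria for cuts along a fixed direction and reduce the global problem to a search over half-spaces. We know of no earlier uniqueness theorem for the magnitude-propensity pair of a vector.

\subsection{Monotone mean excess and common shocks}

We consider $X=RY$, where the random vector $Y$ and the random variable $R\ge0$ are independent. The first assumption holds for every non-zero square integrable vector of non-negative losses.

\begin{itemize}
\item[(A)] $0<\E|Y|^2<\infty$, and $\ip x{x'}\ge0$ for all $x,x'$ in the support of $Y$.
\end{itemize}

Let $C$ be the closed convex cone generated by the support of $Y$, and let $C_0=C\setminus\{0\}$. Then $\ip uv\ge0$ for $u,v\in C$. We think of $u\in C_0$ as a vector of exposures, with portfolio loss $\ip uY\ge0$. This loss is not almost surely zero, for otherwise $u$ would be orthogonal to $C$, hence to itself. Let $b_u\in(0,\infty]$ be its essential supremum. Its stop-loss transform and its mean excess function are
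\[
\pi_u(t)=\E(\ip uY-t)_+\quad(t\ge0),\qquad
e_u(t)=\frac{\pi_u(t)}{P(\ip uY>t)}\quad(0\le t<b_u).
\]

\begin{itemize}
\item[(M)] For all $u,v\in C_0$ and $0<t<b_u$, one has $e_u(t)\le e_{u+v}(t)$. The inequality is strict when $v$ is a positive multiple of $u$.
\item[(U)] $P(R>0)>0$. Conditionally on $R>0$, either $R$ is constant, or it has a density $f$ for which $g(r)=r^3f(r)$ is bounded, is non-decreasing on $(0,r_0]$ and non-increasing on $[r_0,\infty)$ for some $r_0>0$, and tends to $0$ at infinity.
\end{itemize}

\begin{remark}\label{rem:U}
Assumption (U) holds if $\E R^2<\infty$ and $r^3f(r)$ is log-concave. Indeed $\int g(r)\,dr/r=\E R^2$ is finite, so the log-concave function $g$ is not monotone and tends to $0$ at infinity. The constant $Y=1$ has $e_u(t)=u-t$ and satisfies (A) and (M). Hence the setting of \cite{FP} is included in ours.

Assumption (U) also holds if $\E R^2<\infty$ and $\log R$ has a log-concave density, since $s\mapsto g(e^s)$ is then log-concave and integrable. This covers all lognormal, gamma and Weibull laws, and the Pareto and inverse gamma laws of index above two.
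\end{remark}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Existence and structure of the optimal pairs}

We begin with what holds without any shape assumption. Parts i) and ii) extend the existence theorem of \cite{FP} by the usual arguments of quantization theory \cite{GL}. Part iii) uses the fact that the maximizers of a supermodular function form a lattice \cite{Topkis}, as is customary for densest subgraphs.

\begin{theorem}\label{thm:exist}
Assume that $t^2P(|X|>t)\to0$ as $t\to\infty$.
\begin{enumerate}
\item[i)] $G$ is continuous, tends to $0$ at infinity, and attains a positive maximum.
\item[ii)] Every local maximizer $m$ of $G$ with $G(m)>0$ is stationary and satisfies $P(2\ip mX=|m|^2)=0$.
\item[iii)] Suppose that $\ip X{X'}>0$ almost surely, where $X'$ is an independent copy of $X$. Then the events $A(m)$ of the optimal magnitudes are nested up to null sets. Consequently an optimal magnitude is determined by its propensity, and it is fixed by every orthogonal map that preserves the law of $X$.
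\end{enumerate}
\end{theorem}

\begin{proof}
i) Continuity follows from dominated convergence. The tail assumption gives $\E(|X|-t)_+=o(1/t)$, so $G(m)\le2|m|\,\E(|X|-|m|/2)_+\to0$. If $u$ is such that $P(\ip uX>0)>0$, then $G(\varepsilon u)>0$ for small $\varepsilon>0$.

ii) Let $A$ be either $A(m)$ or $\{2\ip mX\ge|m|^2\}$. The concave quadratic in \eqref{eq:basic} lies below $G$ and touches it at $m$. It therefore has a local maximum at $m$, so $m=m_A$ for both choices of $A$. Subtracting, $\E[(X-m)\ind_N]=0$ for $N=\{2\ip mX=|m|^2\}$. The inner product of this identity with $m$ reads $-|m|^2P(N)/2=0$.

iii) Put $\Phi(A)=|\E[X\ind_A]|^2-P(A)\max G$. By \eqref{eq:basic} at $m=m_A$, we have $\Phi\le0$. If $m,m'$ are optimal, then $\Phi$ vanishes at $B=A(m)$ and at $B'=A(m')$, by ii). Hence
\[
0\ge\Phi(B\cup B')+\Phi(B\cap B')-\Phi(B)-\Phi(B')
=2\big\langle\E[X\ind_{B\setminus B'}],\E[X\ind_{B'\setminus B}]\big\rangle .
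\]
The right side is positive unless $B\setminus B'$ or $B'\setminus B$ is null. Equal propensities thus force $B=B'$ almost surely, and then $m=m'$ by \eqref{eq:stat}. Finally, an orthogonal map preserving the law of $X$ sends $m$ to an optimal magnitude with the same propensity.
\end{proof}

\begin{remark}
Boundedness of $t^2P(|X|>t)$ would not suffice in i). If $P(X>x)=(1+x)^{-2}$ for $x\ge0$, then $G(2a)=4a/(1+a)$ for $a>0$, and $G$ has no maximum.
\end{remark}

\subsection{Uniqueness}

\subsubsection{Monotonicity properties of tail expectations}

We first put (M) in a differential form.

\begin{lemma}\label{lem:M}
Under \textup{(A)}, assumption \textup{(M)} holds if and only if, for all $u,v\in C_0$,
\begin{enumerate}
\item[\textup{(M1)}] $\rho_{u,v}(t):=\E[\ip vY\ind_{\ip uY\ge t}]/\pi_u(t)$ is non-decreasing on $[0,b_u)$;
\item[\textup{(M2)}] $t/e_u(t)$ is strictly increasing on $(0,b_u)$.
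\end{enumerate}
In that case $\rho_{u,v}>0$, and $\ip uY$ has no atom in $(0,b_u)$.
\end{lemma}

\begin{proof}
On $[0,b_u)$ the function $\log\pi_u$ is locally Lipschitz, with right derivative $-1/e_u$. Also $b_{u+v}\ge b_u$. So the weak inequality in (M) says that $\log\pi_{u+v}-\log\pi_u$ is non-decreasing on $[0,b_u)$.

For fixed $t\in[0,b_u)$, the function $s\mapsto\log\pi_{u+sv}(t)$ is locally Lipschitz on $[0,\infty)$. Since $\ip vY\ge0$, its right derivative is $\rho_{u+sv,v}(t)$. If the weak inequality holds, we apply it to $u$ and $sv$, divide by $s$ and let $s\downarrow0$ to obtain (M1). Conversely, integrating (M1) for $\rho_{u+sv,v}$ over $s\in[0,1]$ gives the weak inequality. As $e_{cu}(t)=c\,e_u(t/c)$ for $c>1$, the strict inequality in (M) is equivalent to (M2).

Under (M1), $\rho_{u,v}\ge\rho_{u,v}(0)=\E\ip vY/\E\ip uY>0$. An atom of $\ip uY$ at $t\in(0,b_u)$ would make $\rho_{u,u}$ jump downwards just after $t$.
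\end{proof}

The product $RY$ need not satisfy (M). It retains a one-sided property, which is all that we shall need. The proof compares changes of sign, in the manner of Ibragimov \cite{Ibragimov} and Karlin \cite{Karlin}.

\begin{lemma}\label{lem:key}
Let $X=RY$ satisfy \textup{(A)}, \textup{(M)} and \textup{(U)}. Let $u\in C_0$ be such that
\begin{equation}\label{eq:hyp}
\E(\ip uX-1)_+\ge P(\ip uX>1)>0 .
\end{equation}
Then, for all $v\in C_0$ and $0<a<1$,
\begin{equation}\label{eq:key}
a\,\E\big[\ip vX\ind_{\ip uX>a}\big]<\E\big[\ip vX\ind_{\ip uX>1}\big].
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $R>0$ multiplies all terms by the same constant, so we may assume $R>0$. Write $T=\ip uY$, $W=\ip vY$, $b=b_u$, $e=e_u$ and $\rho=\rho_{u,v}$. For $t>0$ put
\[
h(t)=t\,\E(T-t)_+,\qquad k(t)=t\,\E[W\ind_{T>t}].
\]
Since $\E|Y|^2<\infty$, both functions are bounded and integrable with respect to $dt/t$. Both vanish on $[b,\infty)$, and $h$ is continuous. On $(0,b)$ we have $h>0$ and, by Lemma \ref{lem:M}, $k=\rho h$. For $0<a<1$ and $0<t<b$,
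\begin{equation}\label{eq:ratio}
\log\frac{h(t)}{h(at)}=\int_a^1\Big(1-\frac{\sigma t}{e(\sigma t)}\Big)\frac{d\sigma}\sigma .
\end{equation}

\emph{Case i): $R$ is constant.} We may take $R=1$, since (A) and (M) are preserved when $Y$ is rescaled. Then \eqref{eq:hyp} says that $1<b$ and $e(1)\ge1$. By (M2) and \eqref{eq:ratio} at $t=1$, we get $h(a)<h(1)$. Hence $k(a)=\rho(a)h(a)<\rho(1)h(1)=k(1)$, which is \eqref{eq:key}.

\emph{Case ii): $R$ has a density.} For $a>0$ let
\[
H(a)=a\,\E(RT-a)_+,\qquad K(a)=a\,\E[RW\ind_{RT>a}].
\]
We must show that $K(a)<K(1)$ for $a<1$. By independence, $H(a)=\E[R^2h(a/R)]$ and $K(a)=\E[R^2k(a/R)]$, that is,
\[
H(a)=\int_0^\infty g(a/t)h(t)\frac{dt}t,\qquad K(a)=\int_0^\infty g(a/t)k(t)\frac{dt}t .
\]
By (U) there is a finite signed measure $\nu$ on $(0,\infty)$ such that $g(r)=-\nu((r,\infty))$ outside a countable set. It is non-negative on $(0,r_0)$ and non-positive on $(r_0,\infty)$. Put
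\[
\widehat h(a)=\int h(a/r)\,\nu(dr),\qquad\widehat k(a)=\int k(a/r)\,\nu(dr).
\]
Fubini's theorem gives, for $0<a_1<a_2$,
\begin{equation}\label{eq:fubini}
H(a_2)-H(a_1)=\int_{a_1}^{a_2}\widehat h(a)\frac{da}a,\qquad
K(a_2)-K(a_1)=\int_{a_1}^{a_2}\widehat k(a)\frac{da}a .
\end{equation}
As $\widehat h$ is continuous, $H$ is continuously differentiable, and \eqref{eq:hyp} says that $\widehat h(1)=H'(1)\ge0$ and $H(1)>0$.

The function $r\mapsto h(1/r)$ is positive exactly on $J=(1/b,\infty)$, where $1/\infty=0$. Since $H(1)>0$, $g$ is not almost everywhere zero on $J$, so the negative part of $\nu$ charges $J$. Since $\widehat h(1)\ge0$, the positive part of $\nu$ charges $J$ as well. It follows that
\begin{equation}\label{eq:J}
r_0\in J\qquad\text{and}\qquad|\nu|(J\setminus\{r_0\})>0 .
\end{equation}

Fix $a\in(0,1)$ and let $c=h(a/r_0)/h(1/r_0)>0$. By (M2) and \eqref{eq:ratio}, the ratio $h(at)/h(t)$ is strictly increasing on $(0,b)$. Hence $h(a/r)-c\,h(1/r)$ is positive on $(1/b,r_0)$, zero at $r_0$, and negative on $(r_0,\infty)$. Outside $J$ it is non-negative. Integrating against $\nu$ and using \eqref{eq:J}, we obtain
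\[
\widehat h(a)>c\,\widehat h(1)\ge0 .
\]
By (M1), the function $k(a/r)-\rho(a/r_0)h(a/r)$ is non-negative for $r<r_0$, zero at $r_0$, and non-positive for $r>r_0$. Integrating it against $\nu$ gives
\[
\widehat k(a)\ge\rho(a/r_0)\,\widehat h(a)>0 .
\]
This holds for every $a\in(0,1)$, so \eqref{eq:fubini} yields $K(a)<K(1)$.
\end{proof}

\subsubsection{Main uniqueness result}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $X=RY$, where $R$ and $Y$ are independent and satisfy \textup{(A)}, \textup{(M)} and \textup{(U)}.
\begin{enumerate}
\item[i)] $X$ has exactly one stationary point $m_X$. It is the only optimal magnitude, and the only local maximizer of $G$ with positive gain. In particular the optimal pair $(m_X,p_X)$ is unique, and \eqref{eq:stat} is necessary and sufficient for optimality.
\item[ii)] For every $m_0$ with $P(A(m_0))>0$, Lloyd's iteration $m_{n+1}=\E[X\mid A(m_n)]$ is well defined, and $(m_n,P(A(m_n)))\to(m_X,p_X)$.
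\end{enumerate}
\end{theorem}

Step 2 below adapts Krasnosel'skii's comparison argument for monotone sublinear maps \cite{Kras}. Step 3 replaces a ratio by a difference, as in Dinkelbach's method \cite{Dinkelbach}.

\begin{proof}
By (U), $t^2P(R>t)$ is bounded and tends to $0$ at infinity. Conditioning on $Y$ and using $\E|Y|^2<\infty$, dominated convergence gives $t^2P(|X|>t)\to0$. So Theorem \ref{thm:exist} applies, and for i) it suffices to show that there is at most one stationary point.

\emph{Step 1: inversion.} For $y\in\R^d$ put
\[
\Pi(y)=\E(\ip yX-1)_+,\qquad D(y)=\E[X\ind_{\ip yX>1}],\qquad q(y)=P(\ip yX>1).
\]
Then $D(y)\in C$, and for all $w,y$,
\begin{equation}\label{eq:support}
\Pi(w)\ge\ip w{D(y)}-q(y),\quad\text{with equality at }w=y .
\end{equation}
For $\kappa>0$ define
\[
\mathcal S_\kappa=\{y\in C_0:\ D(y)=\kappa y,\ \Pi(y)\ge q(y)\}.
\]
The map $m\mapsto y=2m/|m|^2$ is a bijection of $\R^d\setminus\{0\}$. It satisfies $A(m)=\{\ip yX>1\}$ and $G(m)=|m|^2\Pi(y)$. If $m$ is stationary, then $m\in C_0$, $D(y)=q(y)m$ and $G(m)=q(y)|m|^2$. Hence $\Pi(y)=q(y)$, and
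\begin{equation}\label{eq:inS}
y\in\mathcal S_\kappa\quad\text{for }\kappa=G(m)/2 .
\end{equation}

\emph{Step 2: each $\mathcal S_\kappa$ has at most one element.} Let $y,z\in\mathcal S_\kappa$. Since $D(y)\ne0$, we have $q(y)>0$, and Lemma \ref{lem:key} applies with $u=y$:
\begin{equation}\label{eq:use}
0\le a\,\E\big[\ip vX\ind_{\ip yX>a}\big]<\kappa\ip vy\qquad(v\in C_0,\ 0<a<1).
\end{equation}
In particular $\ip vy>0$ on $C_0$. By compactness, the maximum
\[
s=\max\{\ip vz/\ip vy:\ v\in C,\ |v|=1\}
\]
is attained at some $v$. As $X\in C$, we have $\ip zX\le s\ip yX$ almost surely. If $s>1$, then \eqref{eq:use} with $a=1/s$ gives
\[
\kappa\ip vz=\E\big[\ip vX\ind_{\ip zX>1}\big]
\le\E\big[\ip vX\ind_{\ip yX>1/s}\big]<s\kappa\ip vy=\kappa\ip vz,
\]
which is absurd. So $\ip w{z-y}\le0$ for every $w\in C$. Exchanging $y$ and $z$ shows that $z-y$ is orthogonal to $C$. Since $y,z\in C$, we get $z=y$.

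\emph{Step 3: every stationary point is optimal.} Let $m$ be stationary, and take $y$ and $\kappa$ as in \eqref{eq:inS}. Put $\Psi(w)=\Pi(w)-\kappa|w|^2/2$. For every $m'\neq0$,
\[
\Psi\big(2m'/|m'|^2\big)=\big(G(m')-G(m)\big)/|m'|^2 .
\]
In particular $\Psi(y)=0$. Suppose that $m$ is not optimal, so that $\Psi$ takes a positive value. The function $\Pi$ is continuous and grows at most linearly, so $\Psi$ has a maximizer $z$. It satisfies $\Psi(z)>0$, and so $z\ne0$.

By \eqref{eq:support}, $z$ also maximizes $w\mapsto\ip w{D(z)}-q(z)-\kappa|w|^2/2$. Hence $D(z)=\kappa z$, and $z\in C_0$. Moreover $\Pi(z)=\kappa|z|^2-q(z)$, so that
\[
\Pi(z)-q(z)=2\Psi(z)>0 .
\]
Thus $z\in\mathcal S_\kappa$. Step 2 gives $z=y$, contradicting $\Psi(z)>0=\Psi(y)$.

All stationary points therefore have the same gain. By \eqref{eq:inS} their inverses lie in the same set $\mathcal S_\kappa$, and by Step 2 they coincide. This proves i).

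\emph{Step 4: Lloyd's iteration.} We have $G(m_0)>0$. Writing $p_n=P(A(m_n))$, two applications of \eqref{eq:basic} with $A=A(m_n)$ give
\[
G(m_{n+1})\ge p_n|m_{n+1}|^2=G(m_n)+p_n|m_{n+1}-m_n|^2 .
\]
By induction the sequence is well defined and stays in the compact set $\{G\ge G(m_0)\}$. Also $p_n\ge G(m_0)/\sup_j|m_j|^2$. Since $G$ is bounded, $m_{n+1}-m_n\to0$.

Let $m$ be a cluster point. Then $m\in C_0$ and $P(A(m))>0$. We claim that $P(\ip yX=1)=0$ for $y=2m/|m|^2$. If $R$ has a density on $(0,\infty)$, this follows by conditioning on $Y$. If $R$ has a single positive value $r$, then $1/r<b_y$, and the claim follows from Lemma \ref{lem:M}. By dominated convergence, the maps $m'\mapsto P(A(m'))$ and $m'\mapsto\E[X\mid A(m')]$ are continuous at $m$. Hence $m$ is stationary, so $m=m_X$, and ii) follows.
\end{proof}

\subsubsection{Models with monotone mean excess}

A random variable $Z\ge0$ has \emph{increasing failure rate} (IFR) if $t\mapsto P(Z\ge t)$ is log-concave on $\R$. Non-negative constants and non-negative variables with a log-concave density are IFR, and the class is stable under policy limits $Z\mapsto Z\wedge c$.

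An IFR variable has the law of $\psi(\xi)$, where $\xi$ is standard exponential and $\psi:\R_+\to\R_+$ is concave and non-decreasing. One takes $\psi(x)=\sup\{t:-\log P(Z\ge t)\le x\}$. Case a) below therefore covers all independent IFR factors, and it also allows comonotone groups of factors.

\begin{proposition}\label{prop:models}
Assumptions \textup{(A)} and \textup{(M)} hold in each of the following cases.
\begin{enumerate}
\item[a)] $Y=\sum_{l=1}^n\psi_l(\xi_{j(l)})\,v_l$ is not almost surely zero, where the $\xi_j$ are independent standard exponential variables, the $\psi_l:\R_+\to\R_+$ are concave and non-decreasing, and the $v_l\in\R^d$ satisfy $\ip{v_l}{v_{l'}}\ge0$ for all $l,l'$.
\item[b)] $Y=(Y_1,Y_2)$ takes values in $\R_+^2$ and has a log-concave density $\varphi$ that is totally positive of order two:
$\varphi(x,y)\varphi(x',y')\ge\varphi(x,y')\varphi(x',y)$ for $x\le x'$, $y\le y'$.
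\end{enumerate}
\end{proposition}

The ingredients are classical: stability of the IFR class under convolution \cite{BMP}, and monotone regression on a sum \cite{Efron,SW}. We shall use Pr\'ekopa's theorem \cite{Prekopa} that the marginals of a log-concave function are log-concave.

\begin{proof}
Assumption (A) is clear in both cases. Fix $u\in C_0$ and let $T=\ip uY$ and $S(t)=P(T\ge t)$. In case a) we have $\ip u{v_l}\ge0$, so $T=\sum_j\chi_j(\xi_j)$ with each $\chi_j$ concave and non-decreasing. In both cases, therefore, $T$ is a concave function of a vector with a log-concave density. By Pr\'ekopa's theorem $S$ is log-concave, hence continuous on $(-\infty,b_u)$. It follows that $e_u(t)=\int_0^\infty S(t+s)/S(t)\,ds$ is non-increasing, which gives (M2). Since
\[
\rho_{u,v}(t)=\E[\ip vY\mid T\ge t]\,/\,e_u(t),
\]
it remains to show that the numerator is non-decreasing in $t$.

a) Let $S_j(t)=P(T-\chi_j(\xi_j)\ge t)$, which is log-concave for the same reason as $S$. Given $T\ge t$, the density of $\xi_j$ is proportional to $e^{-x}S_j(t-\chi_j(x))$. For $t\le t'$ and $\alpha\le\alpha'$, log-concavity gives
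\[
S_j(t-\alpha)S_j(t'-\alpha')\ge S_j(t-\alpha')S_j(t'-\alpha).
\]
So this conditional law increases with $t$ in the likelihood ratio order, hence in the usual stochastic order. As $\ip vY$ is a sum of non-decreasing functions of single variables $\xi_j$, the claim follows.

b) By symmetry it suffices to treat $\E[Y_1\mid T\ge t]$. The case $u_2=0$ is trivial. Otherwise $(Y_1,T)$ has a density proportional to $\varphi(x,(t-u_1x)/u_2)$. This density is totally positive of order two provided that, for $\delta,\eta\ge0$ and $x\le x'$,
\[
\varphi(x,y)\,\varphi(x',y+\delta-\eta)\ge\varphi(x,y+\delta)\,\varphi(x',y-\eta).
\]
We may assume that the right side is positive. Total positivity makes $\varphi$ positive at the four corners of $[x,x']\times[y-\eta,y+\delta]$, and log-concavity then makes it positive on the whole rectangle. The same two properties give, in turn,
\[
\frac{\varphi(x',y+\delta-\eta)}{\varphi(x',y-\eta)}\ge
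\frac{\varphi(x,y+\delta-\eta)}{\varphi(x,y-\eta)}\ge
\frac{\varphi(x,y+\delta)}{\varphi(x,y)} .
\]
Hence $\E[Y_1\mid T=t]$ is non-decreasing in $t$, and so is $\E[Y_1\mid T\ge t]$.
\end{proof}

\subsection{Discussion and sharpness of the assumptions}

\subsubsection{Angles and dependence}

A single construction marks three limits of Theorem \ref{thm:main}. It adds a nearly deterministic loss to a random one, and adjusts its size until two scenarios are equally good.

\begin{proposition}\label{prop:two}
Let $Z>0$ be square integrable, with mean $\mu$ and a density $f_Z$ that is positive and continuous on some interval $[0,z_0)$. Let $U$ be uniform on $[0,1]$ and independent of $Z$. Let $v_1,v_2$ be unit vectors such that
\begin{equation}\label{eq:angle}
\ip{v_1}{v_2}<\mu f_Z(0)-1 .
\end{equation}
For every sufficiently small $\eta\ge0$ there is $\lambda\ge\mu/4$ such that $X_{\lambda,\eta}=Zv_1+(\lambda+\eta U)v_2$ has at least two optimal magnitudes.
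\end{proposition}

\begin{proof}
Put $\Delta(\lambda,m)=\lambda^2-|m-\lambda v_2|^2$ and $\Lambda=\mu+3(\E Z^2)^{1/2}$. First let $\eta=0$ and $\lambda>0$, and let $(m,p)$ be any optimal pair of $X=X_{\lambda,0}$. By stationarity $m=\zeta v_1+\lambda v_2$ with $\zeta=\E[Z\mid A(m)]$, so $\Delta=\lambda^2-\zeta^2$. By \eqref{eq:basic} applied to the sure event,
\[
p|m|^2=\max G\ge|\E X|^2\ge(\lambda-\mu)^2 .
\]
We establish three facts.

\emph{If $\lambda=\mu/4$, then $\Delta<0$.} Indeed $|m|\ge3\mu/4$, so $\zeta\ge\mu/2$.

\emph{If $\lambda=\Lambda$, then $\Delta>0$.} Otherwise $|m|\le2\zeta$, and $9\E Z^2=(\Lambda-\mu)^2\le4p\zeta^2\le4\E Z^2$.

\emph{For every $\lambda$, $\Delta\ne0$.} If $\Delta=0$, then $2\ip mX-|m|^2=2Z\ip m{v_1}$. Since $p>0$, this forces $p=1$. Hence $\lambda=\zeta=\mu$ and $\max G=|\E X|^2$. Let
\[
x_z=zv_1+\mu v_2,\qquad e(z)=\E[Z-z\mid Z>z],\qquad m_z=\E[X\mid Z>z]=x_z+e(z)v_1 .
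\]
By \eqref{eq:basic}, $F(z):=P(Z>z)|m_z|^2\le\max G=F(0)$. On the other hand, for $0<z<z_0$,
\[
F'(z)=f_Z(z)\big(|m_z|^2-2\ip{m_z}{x_z}\big)=f_Z(z)\big(e(z)^2-|x_z|^2\big).
\]
As $z\downarrow0$, we have $e(z)=\mu+(\mu f_Z(0)-1)z+o(z)$ and $|x_z|=\mu+\ip{v_1}{v_2}z+o(z)$. By \eqref{eq:angle}, $F'(z)>0$ for small $z>0$, a contradiction.

Now let $\mathcal O$ be the set of triples $(\lambda,\eta,m)$ with $\lambda\in[\mu/4,\Lambda]$, $\eta\in[0,1]$ and $m$ optimal for $X_{\lambda,\eta}$. The gain is jointly continuous in $(\lambda,\eta,m)$, so $\mathcal O$ is closed. The maximal gain is positive and lower semicontinuous in $(\lambda,\eta)$, hence bounded away from $0$. With $B=Z+\Lambda+1$ we have $G(m)\le\E[B^2\ind_{2B>|m|}]$, so $\mathcal O$ is compact.

By compactness the three facts remain true for all sufficiently small $\eta$. Fix such an $\eta$. Consider the set of $\lambda\in[\mu/4,\Lambda]$ having an optimal magnitude with $\Delta\le0$, and the set of those having one with $\Delta\ge0$. These sets are closed and non-empty, and they cover the interval, so they meet. Since $\Delta\neq0$, a common point has two distinct optimal magnitudes.
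\end{proof}

For factor models we obtain an exact criterion.

\begin{corollary}\label{cor:iff}
For non-zero vectors $v_1,\dots,v_n\in\R^d$, the following are equivalent.
\begin{enumerate}
\item[i)] $\ip{v_l}{v_{l'}}\ge0$ for all $l,l'$.
\item[ii)] Whenever $R,Z_1,\dots,Z_n$ are independent, $R$ satisfies \textup{(U)} and the $Z_l$ are IFR, the vector $R\sum_lZ_lv_l$ has a unique optimal pair, unless it is almost surely zero.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition \ref{prop:models} and Theorem \ref{thm:main} show that i) implies ii). If i) fails, we may assume that $\ip{v_1}{v_2}<0$ and, rescaling the factors, that $|v_1|=|v_2|=1$. An exponential variable $Z$ has $\mu f_Z(0)=1$, so \eqref{eq:angle} holds. With $\lambda,\eta$ as in Proposition \ref{prop:two}, take $R=1$, $Z_1=Z$, $Z_2=\lambda+\eta U$, and the other factors equal to zero.
\end{proof}

Neither the classical log-concavity condition nor a condition on independent margins of the type (U) can replace (M).

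\begin{corollary}\label{cor:counter}
Each of the following classes contains a random vector in $\R_+^2$ with at least two optimal magnitudes:
\begin{enumerate}
\item[i)] vectors with a log-concave density;
\item[ii)] square integrable vectors with independent coordinates, each of which has a density satisfying \textup{(U)}.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Let $Z$ be a standard exponential variable conditioned on $[0,10]$. Then $f_Z(0)>1$ and $\mu=1-10/(e^{10}-1)>1-1/80$. So \eqref{eq:angle} holds for unit vectors of $\R^2$ with $\ip{v_1}{v_2}=-1/80$. Take $\eta>0$ and $\lambda$ as in Proposition \ref{prop:two}. Then $X_{\lambda,\eta}$ has a log-concave density. It lies in the cone generated by $v_2$ and $10v_1+\lambda v_2$, whose inner product is $\lambda-1/8\ge\mu/4-1/8>0$. A rotation carries this cone into $\R_+^2$.

ii) Take the canonical basis and $P(Z>z)=(1+z)^{-\theta}$, with any $\theta>2$. Then $\mu f_Z(0)=\theta/(\theta-1)>1$, and Proposition \ref{prop:two} applies with some $\eta>0$. Both coordinates satisfy (U), by Remark \ref{rem:U}.
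\end{proof}

\subsubsection{The scalar conditions}

The exponent in (U) cannot be raised, even if all the other assumptions of \cite{FP} are kept.

\begin{proposition}
For every $\gamma>3$ there is a positive density $f$ on $(0,\infty)$, with finite second moment and $xf(x)\to0$ as $x\to0$, such that $x^\gamma f(x)$ is strictly log-concave and there are infinitely many optimal magnitudes.
\end{proposition}

\begin{proof}
Let $V\ge0$ be smooth, zero on $[-1,1]$, and equal to $|s|$ for large $|s|$. Put $H(x)=\exp(-V(\varepsilon\log x))$ and $f_0(x)=(H(x)/x)''$. Then
\[
g_0(x):=x^3f_0(x)=H(x)\big(2+3\varepsilon V'+\varepsilon^2(V'^2-V'')\big),
\]
where the derivatives of $V$ are evaluated at $\varepsilon\log x$. All derivatives of $V$ are bounded. So for small $\varepsilon>0$ the function $g_0$ is positive, and $x^2(\log g_0)''(x)=O(\varepsilon)$ uniformly in $x$. We may therefore fix $\varepsilon$ so that $x^\gamma f_0=x^{\gamma-3}g_0$ is strictly log-concave.

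Let $a_0=e^{-1/\varepsilon}$ and $f(x)=c\min(1,x/a_0)^4f_0(x)$, where $c$ makes $f$ a density. Then $f(x)=O(x)$ at $0$, the second moment is finite, and $x^\gamma f(x)$ is strictly log-concave. For $a>0$,
\[
G(2a)=4a\int_a^\infty(x-a)f(x)\,dx\le4ac\int_a^\infty(x-a)f_0(x)\,dx=4cH(a),
\]
with equality if $a\ge a_0$. Hence $2a$ is optimal for every $a\in[a_0,1/a_0]$.
\end{proof}

\begin{remark}
For $d=1$, assumption (M) reduces to (M2), and it is necessary up to strictness. Precisely, let $Y\ge0$ satisfy (A), and suppose that $RY$ has a single stationary point for every independent $R$ satisfying (U). Then $t/e_1(t)$ is non-decreasing.

To see this, take $u=1$ in the notation of Lemma \ref{lem:key}, and let $g$ be bounded and unimodal with compact support in $(0,\infty)$. The critical points of $H$ in the interval $\{H>0\}$ are the halves of the stationary points, so $H$ is unimodal. Now $s\mapsto H(e^s)$ is the convolution of $g(e^s)$ and $h(e^s)$. Since unimodality is preserved by weak limits, the density proportional to $h(e^s)$ has a unimodal convolution with every unimodal law. By Ibragimov's theorem \cite{Ibragimov}, such a density is log-concave. Its logarithmic right derivative is $1-t/e_1(t)$ at $t=e^s$.
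\end{remark}

\section{Magnitude-propensity scenarios: illustrations}\label{sec:illus}

In the examples below, Theorem \ref{thm:main} ii) allows the pair to be computed by iteration. The starting point $m_0=\E X$ is admissible, since $G(\E X)\ge|\E X|^2>0$.

\begin{example}[Factor models under claims inflation]
Let $X_i=R\sum_lc_{il}Z_l$ with $c_{il}\ge0$, where $R,Z_1,\dots,Z_n$ are independent and $X$ is not almost surely zero. The factors may be gamma or Weibull variables of shape at least one, uniform variables, or fixed costs, with or without policy limits. The common factor $R$ may be lognormal with any variance, and it may vanish with positive probability. The optimal pair is unique, whatever the number of lines and the loadings $c_{il}$.
\end{example}

\begin{example}[Multivariate Pareto distribution]
Let $\sigma_1,\dots,\sigma_d>0$, $\theta>2$, and
\[
P(X_1>x_1,\dots,X_d>x_d)=\Big(1+\sum_ix_i/\sigma_i\Big)^{-\theta},\qquad x\in\R_+^d .
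\]
One may write $X_i=\sigma_i\xi_i/\Gamma$, with independent standard exponential variables $\xi_i$ and an independent gamma variable $\Gamma$ of shape $\theta$ and scale one. For $R=1/\Gamma$, the function $g$ is proportional to $r^{2-\theta}e^{-1/r}$, so (U) holds. The optimal pair is thus unique for all $d$, all $\sigma_i$ and all $\theta>2$. In contrast, a Pareto tail confined to one coordinate can destroy uniqueness, by Corollary \ref{cor:counter} ii).

For $d=2$ and $\sigma_1=\sigma_2=1$ the pair is explicit. By symmetry $m_X=(a,a)$, and \eqref{eq:stat} becomes $\E(S-a)_+=aP(S>a)$ for $S=X_1+X_2$. Conditioning on $\Gamma$ gives
\[
P(S>a)=\frac{1+(\theta+1)a}{(1+a)^{\theta+1}},\qquad
\E(S-a)_+=\frac{2}{(\theta-1)(1+a)^{\theta-1}}+\frac a{(1+a)^\theta}.
\]
The equation reduces to $2(1+a)^2=\theta(\theta-1)a^2$. Therefore
\[
a=\frac1{\sqrt{\theta(\theta-1)/2}-1},\qquad p_X=\frac{1+(\theta+1)a}{(1+a)^{\theta+1}} .
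\]
\end{example}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

Under (A), (M) and (U), a loss vector of any dimension has a single stationary point. This point is its optimal magnitude, and Lloyd's algorithm finds it from any starting point with positive gain. The scalar criteria of \cite{FP} and \cite{LM} are recovered by taking $Y$, respectively $R$, constant. For IFR factor models, uniqueness for all choices of the factors is equivalent to the absence of obtuse angles between the loadings.

\subsection{Perspective}

We have not shown that (M) is necessary in any sense when $d\ge2$. We also do not know whether Proposition \ref{prop:models} b) extends to log-concave, multivariate totally positive densities in all dimensions. Finally, the inversion relies on the presence of a single free center. Separating a moderate scenario from an extreme one, as \cite{BGMO} does for scalar losses, would call for another argument.

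\end{document}
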